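# When does a random hypergraph reach full rank? A conjunction-wise analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The inclusion matrix of an $r$-uniform hypergraph records which $s$-element sets lie in which edges. Grosu, Person and Szabó asked for the precise density at which this matrix reaches full rank in a random hypergraph. We answer their question for all fixed $r>s\ge1$, using the inclusion–exclusion over conjunctions with which Lippl and Stachenfeld analyzed compositional generalization. With high probability, the edge that covers the last uncovered $s$-set also completes the integer row lattice. The rank therefore becomes maximal at that same step over every field. We also locate two earlier transitions. From one half of the covering time on, the rank deficiency equals the number of uncovered sets. From a fraction $(s-1)/(3s)$ of it on, the missing part of the lattice has no torsion. Both constants are sharp. The hitting time theorem extends to hierarchical log-linear models under non-uniform sampling. There it shows that, in tables with many levels, the maximum likelihood estimate typically exists as soon as all margins are positive.

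## 1 Introduction

Suppose that the score of a five-person team is a sum of unknown contributions, one for each pair of teammates. We observe the scores of random teams and want to deduce the score of every other team. This is impossible while some pair has never played together. Even after all pairs have appeared, it may remain impossible, because each observation reveals only a sum of ten unknowns.

This is a question about the rank of an *inclusion matrix*. Its rows are the observed $r$-subsets of an $n$-set, and its columns are all the $s$-subsets. Grosu et al. (2014) considered the case in which each row is present independently with probability $p$. They placed the threshold for full rank between the orders $\log n/n^{r-s}$ and $\log^2 n/n^{r-s}$, and asked for its precise value.

Our approach comes from the theory of compositional generalization. Lippl and Stachenfeld (2025) showed that a kernel model whose kernel depends only on overlaps is *conjunction-wise additive*: its prediction is a sum over those combinations of components that occurred in training. Their proof separates the contribution of each combination by inclusion–exclusion. We apply this separation to the rows of the inclusion matrix, one conjunction at a time. All coefficients in it are $\pm1$, so the argument works over the integers. We obtain three results.

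- In Section 4, we prove that the integer row lattice is complete as soon as every relevant conjunction has been seen. This gives the threshold, the critical window and the hitting time for full rank, over all fields at once.
- In Section 5, we describe what is missing before that time, and find sharp thresholds for the disappearance of torsion and of excess rank deficiency.
- In Section 6, we determine when maximum likelihood estimation becomes possible in large sparse contingency tables.

## 2 Related work

**Conjunction-wise additivity.** Lippl and Stachenfeld (2025) show that unseen conjunctions contribute nothing to the predictions of their models. We ask when the seen conjunctions determine an additive function. For sums of single-component terms, Mahajan et al. (2025) show that $2c(Cn+n\log n)$ random examples suffice with probability $1-1/c$, where $C$ components take $n$ values each.

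**Inclusion matrices.** For $n\ge r+s$, the complete inclusion matrix has real rank $\binom ns$ (Gottlieb, 1966). Its row lattice and its rank in each characteristic are also known (Graver and Jurkat, 1973; Wilson, 1973, 1990). The alternating sums in our Lemma 4.1 are classical in that literature. For random rows and $s=1$, see Cooper et al. (2018) and Vojnović and Wang (2026). For general $s$, the matrix Chernoff inequality (Tropp, 2012) removes the extra logarithm from the bound of Grosu et al. However, it applies only in characteristic zero and overshoots the threshold by a factor $\binom rs$.

**Random simplicial complexes.** When $r=s+1$ and the characteristic is two, the inclusion matrix is a simplicial boundary matrix. This case of our rank threshold is known (Linial and Meshulam, 2006; Meshulam and Wallach, 2009). For signed boundary matrices over the integers, Hoffman et al. (2017) found the order of the threshold, and Łuczak and Peled (2018) and Newman and Paquette (2018) proved hitting time theorems. We borrow two ideas from these works: following the set of rows already generated by the sample, and controlling torsion through a determinant bound. Our induction over conjunctions takes the place of their arguments specific to homology.

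**Log-linear models.** Positive margins are necessary for the existence of the maximum likelihood estimate, but not sufficient (Haberman, 1974). Eriksson et al. (2006) showed that there are exponentially many other obstructions, already for three-way tables. Bogdan et al. (2019) studied sample size thresholds for existence in several discrete exponential families.

## 3 Model and sampling setup

### 3.1 Inputs and conjunctions

Fix positive integers $r_1,\dots,r_C$ with sum $r$, and a constant $\kappa\ge1$. Let $V_1,\dots,V_C$ be disjoint classes of *items*, with $n\le|V_c|\le n^\kappa$. An *input* is a set containing exactly $r_c$ items from each $V_c$. We write $Z$ for the set of inputs.

A *conjunction* is a subset $I$ of an input. Its *type* is $(|I\cap V_c|)_{c=1}^C$, and $Z_I$ is the set of inputs containing it.

**Definition 3.1.** A *model* is a fixed nonempty family of types, pairwise incomparable in the coordinatewise order, that contains neither $(0,\dots,0)$ nor $(r_1,\dots,r_C)$. Conjunctions of these types are called *features*. They form a set $\mathcal S$ of size $D$. The *row* of an input is
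$$v(z):=\sum_{S\in\mathcal S,\ S\subseteq z}e_S\in\mathbb Z^{\mathcal S}.$$

A linear readout of $v$ is a conjunction-wise additive function, and the kernel $v(z)^Tv(z')$ depends only on the type of $z\cap z'$. We have two examples in mind.

**Hypergraphs.** Take one class of $n$ items and let the features be the $s$-subsets, where $1\le s<r$. The vectors $v(z)$ are the rows of the inclusion matrix.

**Contingency tables.** Take $r_1=\dots=r_C=1$. Inputs are cells of a $C$-way table. The model lists the maximal interactions of a hierarchical log-linear model, and features are the entries of the corresponding margins.

For $G\subseteq Z$, let $M(G)$ be the matrix with rows $v(z)$, $z\in G$, and let $L(G)$ be their integer span. We call an input $z$ *determined* if $v(z)\in L(G)$. We measure what $G$ misses by
$$Q(G):=L(Z)/L(G),\qquad \operatorname{def}_{\mathbb F}(G):=\operatorname{rank}_{\mathbb F}M(Z)-\operatorname{rank}_{\mathbb F}M(G),$$
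where $\mathbb F$ is a field. A feature is *unseen* if it lies in no member of $G$, and $U(G)$ is the number of unseen features.

### 3.2 Sampling

We draw $z_1,z_2,\dots$ independently from a distribution $\pi$ satisfying $\kappa^{-1}\le|Z|\pi(z)\le\kappa$ for all $z$. For hypergraphs with uniform $\pi$, discarding repetitions gives the usual random hypergraph process. All limits are taken as $n\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one.

## 4 Unseen conjunctions are the last obstruction to full rank

### 4.1 Inclusion–exclusion isolates a conjunction

A *replacement* for a conjunction $I$ is an injective map $y$ sending each item of $I$ to an item of the same class outside $I$. For a set $A$ disjoint from $y(I)$ and for $T\subseteq A\cap I$, put $A^T:=(A\setminus T)\cup y(T)$. Let $v_I(z)$ be the restriction of $v(z)$ to the features containing $I$.

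**Lemma 4.1.** *For each $I$ and $y$ there is a $\mathbb Z$-linear map $\Phi_y$ such that every $z\in Z_I$ disjoint from $y(I)$ satisfies*
$$\sum_{T\subseteq I}(-1)^{|T|}v(z^T)=\Phi_y\big(v_I(z)\big).\tag{1}$$

*Proof.* The features in $z^T$ are the sets $S^{T\cap S}$, where $S$ runs over the features in $z$. If $S$ omits an item of $I$, adding that item to $T$ or removing it cancels the contributions of $S$ in pairs. Hence (1) holds with $\Phi_y(e_S):=\sum_{T\subseteq I}(-1)^{|T|}e_{S^T}$ for features $S\supseteq I$ disjoint from $y(I)$, and $\Phi_y(e_S):=0$ otherwise. ∎

Equation (1) sorts conjunctions into three kinds.

- If $I$ lies in no feature, the right side is zero.
- If $I$ is a feature, the right side does not depend on $z$.
- If $I$ is a proper subset of a feature, we call it *partial*. The right side then depends on only $d_I:=|\{S\in\mathcal S:S\supseteq I\}|$ coordinates of $v(z)$.

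### 4.2 The row lattice is complete once every feature has been seen

Let $\tau$ be the least $N$ for which $\{z_1,\dots,z_N\}$ leaves no feature unseen. Before that time, some column of the sampled matrix is zero, so the deficiency is positive over every field.

**Theorem 4.2.** *For every model, w.h.p.*
$$L(\{z_1,\dots,z_\tau\})=L(Z).$$
*In particular, w.h.p. $\tau$ is the first time at which $\operatorname{def}_{\mathbb F}=0$, simultaneously for all fields $\mathbb F$.*

The proof is in Appendices A.1–A.5. Its main step is an induction over partial conjunctions. By (1), once the proper subsets of $I$ have been handled, most rows in $Z_I$ pose a problem of dimension only $d_I$. After $O(D)$ samples, this leaves a single unknown for each feature. Later samples resolve most of these unknowns. Shortly before $\tau$, the remaining ones are so rare that no sample contains two of them, and each is resolved by any sample containing it.

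### 4.3 The covering time gives the threshold for inclusion matrices

Let $G^r(n,p)$ contain each $r$-subset of an $n$-set independently with probability $p$. The following corollary answers the question of Grosu et al. (2014).

**Corollary 4.3.** *Fix $r>s\ge1$ and $x\in\mathbb R$. Let $G=G^r(n,p)$, where*
$$p\binom{n-s}{r-s}=\log\binom ns+x+o(1).$$
*Then*
$$\mathbb P\Big(\operatorname{rank}_{\mathbb R}M(G)=\tbinom ns\Big)\to e^{-e^{-x}}.$$
*The event $L(G)=L(Z)$ has the same limiting probability, as does $\operatorname{def}_{\mathbb F}(G)=0$ for any field $\mathbb F$. The sharp threshold for each of these properties is $p=s\,(r-s)!\,\log n/n^{r-s}$.*

The integer statement also has a meaning in design theory. At time $\tau$, every integer weighting of the $s$-sets that is a signed sum of $r$-sets is w.h.p. already a signed sum of sampled edges.

## 5 Two further obstructions disappear at earlier thresholds

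At lower densities, features may be seen and still be confounded with one another. For hypergraphs, two small configurations mark the end of this behavior.

**Two features can be seen only together.** If two $s$-sets lie in one edge and in no other, their columns are equal. This adds rank deficiency beyond the zero columns.

**Three features can be determined only up to parity.** Suppose that three $s$-sets occur in just three edges, with two of the sets in each edge. If the other features in these edges are known, the data reveal the three pairwise sums. This system has determinant $\pm2$ and contributes a copy of $\mathbb Z/2$ to $Q(G)$.

**Theorem 5.1.** *Fix $r>s\ge1$ and $\alpha>0$. Let $G=G^r(n,p)$, where $p\binom{n-s}{r-s}=(\alpha+o(1))\log n$. The following statements hold w.h.p.*

1. *If $\alpha>s/2$, then $Q(G)\cong\mathbb Z^{U(G)}$, and $\operatorname{def}_{\mathbb F}(G)=U(G)$ for every field $\mathbb F$.*
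2. *If $\alpha<s/2$, then $\operatorname{def}_{\mathbb R}(G)>U(G)$.*
3. *If $\alpha>(s-1)/3$, then $Q(G)$ is torsion-free, and $\operatorname{def}_{\mathbb F}(G)$ is the same for all fields.*
4. *If $\alpha<(s-1)/3$, then $Q(G)$ has a direct summand $\mathbb Z/2$, and $\operatorname{def}_{\mathbb F_2}(G)>\operatorname{def}_{\mathbb R}(G)$.*

We prove this in Appendix A.6. Together with Corollary 4.3, it gives three successive thresholds. Torsion disappears at $\alpha=(s-1)/3$, excess deficiency at $\alpha=s/2$, and the unseen features at $\alpha=s$.

## 6 Positive margins suffice in large random tables

For contingency tables, the log-linear model consists of the distributions proportional to $e^f$, where $f(z)=w^Tv(z)$. Its maximum likelihood estimate (MLE) exists if and only if no nonzero, nonnegative function $f$ of this form vanishes on the sample (Bogdan et al., 2019, Theorem 2.2).

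A zero margin gives such a function, but there are many others. For pairwise interactions in a $4\times4\times4$ table, the cone of possible margins has 113,740 facets. Only 48 of them correspond to zero margins (Eriksson et al., 2006). When the numbers of levels grow, these other obstructions w.h.p. do not delay estimation by even one sample.

**Corollary 6.1.** *For contingency tables as in Section 3, w.h.p. the MLE first exists at the sample that makes all margins positive.*

*Suppose also that $\pi$ is uniform and every factor has $n$ levels. Let $k$ be the largest order of an interaction in the model, and let $m$ be the number of interactions of that order. Then, with $\lfloor n^k(k\log n+x)\rfloor$ samples, the MLE exists with probability tending to $\exp(-me^{-x})$.*

At the same time $\tau$, w.h.p. every target of the form $w^Tv$ is determined by its training values. An interpolating kernel model with representation $v$ then predicts every such target exactly on all inputs. For $k=1$ and a fixed number $C$ of components, this sharpens the sample bound of Mahajan et al. (2025) to the window $n(\log n+\log C+x)$.

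## 7 Discussion

Recording which conjunctions have been seen gives an evident necessary condition for recovering an additive function. We have shown that, for random data, this condition is w.h.p. sufficient at the exact step when it is first met, with any coefficients. For hypergraphs, it accounts for the whole rank deficiency from half of that time on.

Our results have several limitations. The input size $r$ is fixed, every class of items must grow, and sampling probabilities must be within constant factors of uniform. We do not describe the critical windows in Theorem 5.1, or $Q(G)$ when each feature is seen only a bounded number of times on average. Finally, our results concern identifiability and existence, and give no bound on estimation error under noise.

## A Mathematical analysis

### A.1 Preliminary estimates

We let samples arrive at the times of a rate-one Poisson process and write $G_t$ for the set of inputs seen by time $t$. This leaves their order unchanged and makes arrivals at distinct inputs independent. Throughout, $n$ is sufficiently large.

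Put $p_S:=\pi(Z_S)$. There are $O(n^{\kappa r})$ conjunctions, and $D\ge n-r$. For distinct features $S,S'$, any input $z$ and any partial conjunction $I$, we have
$$p_S\ge\frac1{\kappa D},\qquad \pi(Z_S\cap Z_{S'})=O(p_S/n),\qquad \pi(z)=O(p_S/n),\tag{2}$$
$$n-r\le d_I\le 2^r\kappa D\,\pi(Z_I).\tag{3}$$

The first bound in (2) holds because the sets $Z_S$ of a given type have equal sizes and cover $Z$. The other two hold because prescribing one more item multiplies the number of inputs by $O(1/n)$.

For the lower bound in (3), take a feature $S\supsetneq I$ and vary one item of $S\setminus I$. For the upper bound, each input contains at most $2^r$ features, so $\sum_{S\supseteq I}p_S\le2^r\pi(Z_I)$.

**Lemma A.1.** *Let $u_1,\dots,u_m\in\mathbb Z^d$ have Euclidean norm at most $2^r$. If no $u_j$ is an integer combination of its predecessors, then $m\le(r+1)d$.*

*Proof.* Consider the covolume of the lattice generated by $u_1,\dots,u_j$ within its real span, starting at $1$ for $j=0$. Its square is a positive integer Gram determinant, so it is always at least $1$.

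At most $d$ steps increase the rank, and each of them multiplies the covolume by at most $2^r$. Every other step divides it by a lattice index, which is at least $2$. There are therefore at most $rd$ other steps. ∎

### A.2 Most inputs containing any partial conjunction are determined early

Let $\beta_G(I)$ be the fraction of $Z_I$ that is not determined by $G$. It cannot increase when $G$ grows.

**Lemma A.2.** *Fix $\varepsilon>0$. Suppose that $\beta_G(I')\le\varepsilon$ for all $I'\subsetneq I$. Then there are a replacement $y$ and a set $R_I\subseteq Z_I$, with $|R_I|\ge(1-2^{r+1}\varepsilon)|Z_I|$, such that*
$$v(z)\equiv\Phi_y\big(v_I(z)\big)\pmod{L(G)}\qquad\text{for all }z\in R_I.\tag{4}$$

*Proof.* Choose $z\in Z_I$ and a replacement $y$ uniformly and independently. With probability $1-O(1/n)$, the sets $z$ and $y(I)$ are disjoint. Condition on this event and fix a nonempty $T\subseteq I$.

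By symmetry under class-preserving permutations that fix $I$ pointwise, $z^T$ is uniform among the inputs whose intersection with $I$ is $I\setminus T$. These inputs form a fraction $1-O(1/n)$ of $Z_{I\setminus T}$. Thus $z^T$ is undetermined with probability at most $\varepsilon+O(1/n)$.

A union bound over $T$ and averaging over $y$ now give a replacement $y$ with the following property. For all but a fraction $2^{r+1}\varepsilon$ of $z\in Z_I$, the input $z$ avoids $y(I)$ and every $z^T$ with $T\ne\emptyset$ is determined. Let $R_I$ consist of these inputs and apply (1). ∎

**Lemma A.3.** *For every $\varepsilon>0$ there is a constant $K$ such that w.h.p. $\beta_{G_{KD}}(I)\le\varepsilon$ for all partial conjunctions $I$.*

*Proof.* We prove by induction on $k\le r$ that the statement holds, for every $\varepsilon$, for partial conjunctions of size less than $k$. The case $k=0$ is empty.

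Assume it for $k$. Choose $K_0$ for the tolerance $2^{-r-2}\varepsilon$, and condition on a history up to $t_0=K_0D$ for which the conclusion holds. Fix a partial conjunction $I$ of size $k$. Its proper subsets are partial. Lemma A.2, applied to $G_{t_0}$, therefore gives a set $R_I$ that omits at most a fraction $\varepsilon/2$ of $Z_I$.

Call an arrival $z$ after $t_0$ *productive* if it belongs to $R_I$ and is undetermined just before it arrives. Suppose that $v_I(z)$ were an integer combination of the vectors $v_I(z')$ of earlier productive arrivals. By (4), $v(z)$ would be congruent modulo $L(G_{t_0})$ to the same combination of the rows $v(z')$. Then $z$ would already be determined, a contradiction. Lemma A.1 thus allows at most $(r+1)d_I$ productive arrivals.

While $R_I$ contains more than $\varepsilon|Z_I|/2$ undetermined inputs, productive arrivals occur at rate at least
$$\rho:=\frac{\varepsilon\,\pi(Z_I)}{2\kappa^2}.$$
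The probability that this is still the case at time $t_0+K_1D$ is therefore at most
$$\mathbb P\big(\operatorname{Poisson}(\rho K_1D)\le(r+1)d_I\big).$$

By (3), a large enough constant $K_1$ makes the mean at least $2(r+1)d_I$ for every $I$. The Poisson lower tail bound then gives a probability of $e^{-\Omega(d_I)}=e^{-\Omega(n)}$. A union bound over the polynomially many $I$ completes the induction. ∎

### A.3 A sparse family of features carries no further relations

Given $\mathcal B\subseteq\mathcal S$, call an input *clean* if it contains no member of $\mathcal B$. Call $\mathcal B$ *sparse* if, for each conjunction $I$ and class $c$, at most $2^{-3r-1}|V_c|$ items $a\in V_c\setminus I$ satisfy $I\cup\{a\}\in\mathcal B$.

**Lemma A.4.** *If $\mathcal B$ is sparse and $G$ determines every clean input, then*
$$Q(G)\cong\mathbb Z^{\mathcal B}\big/\big\langle v(z)|_{\mathcal B}:z\in G\big\rangle.\tag{5}$$
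*Moreover, $\operatorname{def}_{\mathbb F}(G)=\dim_{\mathbb F}(Q(G)\otimes\mathbb F)$ for every field $\mathbb F$.*

*Proof.* If $W$ is a set of at most $3r$ items, then at most $|V_c|/2$ items of $V_c\setminus W$ complete a member of $\mathcal B$ with a subset of $W$. So, to any set of at most $2r$ items, we can successively add up to $r$ items of prescribed classes without creating a new member of $\mathcal B$ inside the set. Call such items *fresh*.

Let $L_0$ be the lattice generated by the clean rows. We make three observations.

1. Completing $S\in\mathcal B$ with fresh items gives an input $z_S$ whose only member of $\mathcal B$ is $S$.

2. Let $z$ be another input whose only member of $\mathcal B$ is $S$. Choose a replacement $y$ for $S$ that is fresh for $z\cup z_S$. For nonempty $T\subseteq S$, both $z^T$ and $z_S^T$ are clean. By (1),
$$v(z)\equiv\Phi_y(e_S)\equiv v(z_S)\pmod{L_0}.$$

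3. Suppose that $z$ contains at least two members of $\mathcal B$, and let $I$ be the union of all its members of $\mathcal B$. Feature types are incomparable, so no feature contains $I$. Choose a replacement for $I$ that is fresh for $z$. The right side of (1) is zero. Hence $v(z)$ is an integer combination of the rows $v(z^T)$ with $T\neq\emptyset$, and each such $z^T$ contains fewer members of $\mathcal B$ than $z$.

By induction on the number of members of $\mathcal B$ in an input, the rows $v(z_S)$ generate $L(Z)/L_0$. Restriction to $\mathcal B$ annihilates $L_0$ and sends these rows to the standard basis. It therefore induces an isomorphism $L(Z)/L_0\cong\mathbb Z^{\mathcal B}$. Since $L_0\subseteq L(G)$, we obtain (5).

Finally, let $W_Z$ and $W_G$ be the row spaces of $M(Z)$ and $M(G)$ over $\mathbb F$. Consider the natural maps
$$Q(G)\otimes\mathbb F\longrightarrow W_Z/W_G\longrightarrow\mathbb F^{\mathcal B}\big/\big\langle v(z)|_{\mathcal B}:z\in G\big\rangle.$$
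The first is surjective, and the composite is an isomorphism by (5). So the first map is an isomorphism as well. ∎

### A.4 Reduction to a random sparse family

**Proposition A.5.** *Fix $\delta\in(0,1)$, and let $t=t(n)$ satisfy $t/D\to\infty$. There are an event $\mathcal E$ of probability $1-o(1)$ and a random family $\mathcal B\subseteq\mathcal S$ with the following properties.*

*(a) On $\mathcal E$, the family $\mathcal B$ contains all features unseen at time $t$, and $G_t$ determines every clean input. Moreover, $\mathcal B$ is sparse, and remains so after any three features are added.*

*(b) Fix $b$ and $m$. Let $S_1,\dots,S_b$ be distinct features, let $H$ be a set of $m$ inputs, and let $t'\ge t$. Consider the event that $\mathcal E$ holds, that $H\subseteq G_{t'}$, and that each $S_i$ either belongs to $\mathcal B$ or lies in no input of $G_t\setminus H$. Its probability is at most*
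$$\mathbb P(H\subseteq G_{t'})\prod_{i=1}^b e^{-(1-\delta)tp_{S_i}}.\tag{6}$$

*Proof.* Choose $\varepsilon<2^{-r(r+1)}$ with $\kappa^22^{r+1}\varepsilon\le\delta/2$. Take $K$ from Lemma A.3, put $t_1=KD=o(t)$, and let $\mathcal E_1$ be the event in that lemma.

On $\mathcal E_1$, apply Lemma A.2 to $G_{t_1}$ and to every feature $S$. We obtain sets $R_S$ that depend only on $G_{t_1}$ and satisfy $\pi(R_S)\ge(1-\delta/2)p_S$. By (4), all rows in $R_S$ are congruent modulo $L(G_{t_1})$. Define
$$\mathcal B:=\{S\in\mathcal S:\text{no input of }R_S\text{ arrives during }(t_1,t]\}.$$
This family contains every unseen feature.

**Clean inputs are determined.** Fix a clean input $z$. We show by induction on $|I|$ that
$$\beta_{G_t}(I)\le2^{(r+1)|I|}\varepsilon\qquad\text{for all }I\subseteq z.$$

- If $I$ is partial, this follows from $\mathcal E_1$.
- If $I$ is a feature, then $I\notin\mathcal B$. Some input of $R_I$ has arrived, so all of $R_I$ is determined.
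- If $I$ lies in no feature, apply Lemma A.2 to $G_t$ with tolerance $2^{(r+1)(|I|-1)}\varepsilon$. The right side of (4) is zero, which gives the bound.

For $I=z$ we have $Z_I=\{z\}$ and $\beta_{G_t}(z)<1$. Hence $z$ is determined.

**The family is sparse.** Condition on a history up to $t_1$ that satisfies $\mathcal E_1$. Fix $I$ and $c$, and take $k=\lceil2^{-3r-2}|V_c|\rceil$ features of the form $I\cup\{a\}$ with $a\in V_c\setminus I$. An input contains at most $r$ of them. By (2), the union of their sets $R_S$ has mass at least $k/(2\kappa rD)$.

The probability that some $k$ such features all belong to $\mathcal B$ is therefore at most
$$2^{|V_c|}\exp\Big(-\frac{(t-t_1)k}{2\kappa rD}\Big)\le e^{-n}.$$
Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that this happens for no pair $(I,c)$. A union bound gives $\mathbb P(\mathcal E)\to1$. Since $k+3\le2^{-3r-1}|V_c|$, part (a) follows.

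**The joint probability bound.** Condition on the same history. The event in (b) requires that nothing arrives in
$$A:=\bigcup_i R_{S_i}\setminus H$$
during $(t_1,t]$. By (2),
$$\pi(A)\ge\big(1-\delta/2-O(1/n)\big)\sum_ip_{S_i}.$$
Since $t_1=o(t)$, the conditional probability of no such arrival is at most the product in (6). The sets $A$ and $H$ are disjoint, so this event is conditionally independent of $H\subseteq G_{t'}$. Averaging over histories proves (b). ∎

### A.5 Proof of Theorem 4.2

Define $t_-$ and $t_+$ by
$$\sum_{S\in\mathcal S}e^{-t_-p_S}=\log n,\qquad t_+:=2\kappa D\log D.$$
Since $\sum_Sp_S\le2^r$, Jensen's inequality gives $t_-\ge2^{-r}D\log(D/\log n)$. Thus $t_-/D\to\infty$ and $t_+=O(t_-)$. By (2), we also have $t_-\le t_+$, and every feature is seen by time $t_+$ with probability at least $1-1/D$.

**Some feature is unseen at time $t_-$.** Let $X$ count the features that are unseen at time $t_-$ and satisfy $t_-p_S\le2\log D$. Then $\mathbb EX\ge\log n-1/D$. For two distinct features satisfying this inequality, (2) gives $t_-\pi(Z_S\cap Z_{S'})=O(\log n/n)$. Therefore
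$$\mathbb EX^2\le\mathbb EX+(1+o(1))(\mathbb EX)^2,$$
and $X>0$ w.h.p. So the last feature is w.h.p. first seen during $(t_-,t_+]$.

**No sample contains two members of $\mathcal B$.** Apply Proposition A.5 with $t=t_-$, $t'=t_+$ and $\delta=1/(5\kappa r)$. Put $q_S:=e^{-(1-\delta)t_-p_S}$. We have $\mathbb P(z\in G_{t_+})\le t_+\pi(z)$. By (6) and (2), the probability that $\mathcal E$ holds and some input of $G_{t_+}$ contains two members of $\mathcal B$ is at most
$$t_+\sum_{S\ne S'}\pi(Z_S\cap Z_{S'})\,q_Sq_{S'}\le O(1/n)\Big(\sum_St_-p_Sq_S\Big)\Big(\sum_Sq_S\Big).\tag{7}$$

Because $xe^{-\delta x}\le1/\delta$, both sums on the right are $O\big(\sum_Se^{-(1-2\delta)t_-p_S}\big)$. By Hölder's inequality and the definition of $t_-$, this is $O(D^{2\delta}\log n)$. Since $D=O(n^{\kappa r})$, the bound (7) is $O(n^{-1/5}\log^2n)=o(1)$.

**Conclusion.** With high probability, Lemma A.4 applies to $\mathcal B$ and $G_t$ for all $t\in[t_-,t_+]$, and every restricted row in (5) is zero or a standard basis vector. The basis vectors that do not occur correspond exactly to the unseen features. Thus $Q(G_t)\cong\mathbb Z^{U(G_t)}$ throughout this interval. When the last feature is seen, the group is trivial. ∎

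### A.6 Proof of Theorem 5.1

Take $\pi$ uniform and $t=-\binom nr\log(1-p)$, so that $G=G_t$ has the law of $G^r(n,p)$. All features have the same value
$$\lambda:=tp_S=p\binom{n-s}{r-s}+o(1)=(\alpha+o(1))\log n.$$
In particular, $t/D\to\infty$ and $n^{r-s}p=n^{o(1)}$.

Apply Proposition A.5 with $t'=t$ and with $\delta$ sufficiently small in terms of $\alpha$ and $s$. We work on $\mathcal E$, where Lemma A.4 applies. Let $\Gamma$ be the bipartite graph that joins $S\in\mathcal B$ to $z\in G$ when $S\subseteq z$. The matrix of relations in (5) has one block for each component of $\Gamma$.

**Part 1.** Fix $b\ge2$. A component with at least $b$ features contains a connected subgraph with exactly $b$ features and $m\le b-1$ inputs. Order these inputs so that each one after the first shares a feature with an earlier one. Together they contain at most $s+m(r-s)$ items. By (6), the expected number of such subgraphs is at most
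$$\sum_{m<b}O\big(n^{s+m(r-s)}\big)\,p^m e^{-(1-\delta)b\lambda}=n^{s-(1-\delta)b\alpha+o(1)}.\tag{8}$$

If $\alpha>s/2$, this tends to zero for $b=2$. Every restricted row is then zero or a standard basis vector, and Lemma A.4 gives the claim.

**Part 3.** By (8), there is a constant $b_0$ such that w.h.p. every component has fewer than $b_0$ features. Suppose that such a component has at least three features and contains a cycle. The cycle has $\ell$ features and $\ell$ inputs, where $2\le\ell<b_0$. If $\ell=2$, add a third feature that shares an input with one of the first two, and add that input if it is new.

We now have a subgraph of bounded size with at least three features and some number $m$ of inputs. List the inputs of the cycle first, in cyclic order. The last of them contains two distinct features that occur in earlier inputs, and hence at least $s+1$ earlier items. The $m$ inputs therefore contain at most $s+m(r-s)-1$ items in total. By (6), the expected number of such subgraphs is at most
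$$n^{s-1-3(1-\delta)\alpha+o(1)},$$
which tends to zero if $\alpha>(s-1)/3$.

So w.h.p. every component is a tree or has at most two features. In the first case, the determinant expansion of any square submatrix of its block has at most one nonzero term. In the second case, the block is a $0/1$ matrix with at most two columns. In both cases, all minors lie in $\{0,\pm1\}$. All nonzero entries of the Smith normal form are therefore $1$, and $Q(G)$ is free. Lemma A.4 gives the statement about fields.

**Configurations for parts 2 and 4.** A *configuration* consists of $m$ inputs and $b$ marked features, and is of one of two kinds.

- A *pair* consists of one input and two features inside it.
- A *triangle* has marked features $P\cup\{a_i\}$ for $i=1,2,3$, where $|P|=s-1$. Its three inputs are $P\cup\{a_i,a_j\}\cup X_{ij}$ for $i<j$, where $|X_{ij}|=r-s-1$. The sets $P$, $\{a_i\}$ and $X_{ij}$ are pairwise disjoint.

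A configuration *occurs* if its inputs belong to $G$ and no other input of $G$ contains a marked feature. By (2), this has probability $(1+o(1))p^me^{-b\lambda}$. Let $X$ count the occurring configurations of one kind. Then
$$\mathbb EX=n^{s-2\alpha+o(1)}\ \text{ for pairs},\qquad \mathbb EX=n^{s-1-3\alpha+o(1)}\ \text{ for triangles}.$$

Two configurations with no common input can both occur only if their marked features are distinct. Their joint probability is then at most $(1+o(1))p^{2m}e^{-2b\lambda}$.

On the other hand, each input belongs to only $O(1)$ occurring configurations. This is clear for pairs. For triangles, choosing the two marked features in one input identifies the other two inputs, because each marked feature lies in exactly two inputs of $G$. It follows that
$$\mathbb EX^2\le(1+o(1))(\mathbb EX)^2+O(\mathbb EX).$$
Hence $X\ge\mathbb EX/2$ w.h.p. whenever $\mathbb EX\to\infty$.

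**Part 2.** If $\alpha<s/2$, a pair occurs w.h.p. Then $M(G)$ has two equal nonzero columns in addition to its $U(G)$ zero columns. The complete matrix has real rank $\binom ns$ (Gottlieb, 1966), so $\operatorname{def}_{\mathbb R}(G)>U(G)$.

**Part 4.** Let $\alpha<(s-1)/3$. Call an occurring triangle *spoiled* if one of its inputs contains an unmarked member of $\mathcal B$. By (6) with $b=4$, the expected number of spoiled triangles is at most
$$n^{s-1-4(1-\delta)\alpha+o(1)}.$$
For $\delta<1/4$, this is $o(\mathbb EX)$. By Markov's inequality, w.h.p. some occurring triangle is not spoiled.

Add its three marked features to $\mathcal B$. The family remains sparse and every clean input remains determined, so Lemma A.4 still applies. The matrix in (5) now has the separate block
$$\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix},$$
whose cokernel is $\mathbb Z/2$. This is a direct summand of $Q(G)$, and Lemma A.4 gives $\operatorname{def}_{\mathbb F_2}(G)>\operatorname{def}_{\mathbb R}(G)$. ∎

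### A.7 Proofs of the corollaries

**Corollary 4.3.** Represent $G$ as $G_t$, as in Appendix A.6, so that $\lambda=\log D+x+o(1)$. By Theorem 4.2 and Gottlieb's rank formula, each property in the corollary is w.h.p. equivalent to $U(G)=0$.

By (2), any fixed number $j$ of distinct features are all unseen with probability
$$e^{-j\lambda(1+O(1/n))}=(1+o(1))D^{-j}e^{-jx}.$$
The $j$th factorial moment of $U(G)$ thus tends to $e^{-jx}$. Hence $U(G)$ converges in law to a Poisson variable with mean $e^{-x}$, which gives the stated limit. The threshold follows by monotonicity. ∎

**Corollary 6.1.** Before time $\tau$, the indicator of an unseen feature is a nonzero, nonnegative function in the model that vanishes on the sample. So the MLE does not exist. At time $\tau$, Theorem 4.2 shows that w.h.p. every function $w^Tv$ vanishing on the sample vanishes on all of $Z$. The MLE then exists from that time on.

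For the limit law, let $N=\lfloor n^k(k\log n+x)\rfloor$. By a union bound, w.h.p. all features of size less than $k$ are seen among the first $N$ samples. There are $mn^k$ features of size $k$. By (2), any fixed number $j$ of them are all unseen with probability
$$\big(1-jn^{-k}(1+O(1/n))\big)^N=(1+o(1))\,n^{-kj}e^{-jx}.$$
By the method of factorial moments, the number of unseen features converges in law to a Poisson variable with mean $me^{-x}$. It is therefore zero with probability tending to $\exp(-me^{-x})$. ∎
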